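\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prob}{prob}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathsf{F}}
\renewcommand{\L}{\mathsf{L}}
\newcommand{\Lnn}{\L^{n\times n}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}

\title{Lower Bounds for Linearizing Smith Forms of Black-Box Matrices
Over $\ZZ/p^e\ZZ$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elsheikh, Giesbrecht, Novocin and Saunders compute the Smith form of an
$n\times n$ black-box matrix $A$ over $\F[z]/(f^e)$ from the ranks of matrices
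over $\F$, each of which is applied to a vector using one product with $A$.
We show that this method has no counterpart over $\ZZ/p^e\ZZ$ for $e\ge2$.

Let $\varphi(A)$ be a matrix of any size, over any field, which depends on $A$
in an arbitrary randomized way and determines its Smith form with probability
$2/3$. If nothing about $A$ is stored between evaluations, then applying
$\varphi(A)$ to a \emph{single} vector takes $\Omega(\sqrt n/\log p)$ adaptive
products $Av$ in the worst case. If the products are chosen obliviously and
$\varphi$ is defined for all $A$, then $n/4-1$ are needed, even with access to
$A^T$, and $n$ suffice. For $e=2$ and oblivious products, an $\Omega(n)$ bound
persists when one may first inspect $A\bmod p$ and store $o(k)$ vectors with
their images, where $k\le n/2$ bounds the nullity of $A\bmod p$. In this model
the $k$ vectors of the nullspace method are therefore optimal up to a constant.

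We also settle the same authors' conjecture on the rank of $p$-adic carries for
odd primes. The conjectured upper bound always holds. It is attained if and only
if $p$ is a regular prime, so the conjectured equality first fails at $p=37$.
\end{abstract}

\section{Introduction}

This paper concerns the Smith normal form of a matrix $A$ over a local ring,
when $A$ is available only through a \emph{black-box} $v\mapsto Av$. Over a
field, the method of \citet{Wiedemann} finds the rank of a black-box matrix
while storing only a few vectors. One would therefore like to reduce local Smith
forms to ranks over a field.

\citet{EGNS} give such a reduction over $\F[z]/(f^e)$. In the simplest case,
let $A=A_0+zA_1$ over $\F[z]/(z^2)$ have $r_0$ invariant factors $1$ and $r_1$
invariant factors $z$. Then
\[
 \varphi(A)=\begin{pmatrix}A_0&0\\A_1&A_0\end{pmatrix}
\]
has rank $2r_0+r_1$, and one call to the black-box evaluates $\varphi(A)w$.
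They observe that the ring embedding behind this \emph{linearization} does not
exist for $\ZZ/p^e\ZZ$. There they use a nullspace method, which stores $k$
vectors when the nullity modulo $p$ is $k$. They also try to replace $A_0,A_1$
by $p$-adic digits, and state a conjecture on the ranks of the carries that
obstruct this attempt. \citet{ENG} prove the conjecture for $p=2$ and restate it
for odd $p$. More recently, \citet{Giesbrecht} gave a Monte Carlo algorithm for
sparse matrices modulo $p^2$ which is faster than matrix multiplication.

The lack of a ring embedding does not exclude other linearizations. A rank
algorithm only needs $\varphi(A)w$ to be linear in $w$. The procedure that
evaluates it may extract digits, branch on them, precondition at random, and
feed its results back to the black-box. Known lower bounds for matrix-vector
products, such as those for rank by \citet{SWYZ} and \citet{CHL}, do not address
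such procedures. They count the calls made by a whole algorithm, and $n$ calls
reveal $A$ over either ring. We know of no earlier lower bound on the cost of
one evaluation.

\textbf{Our Contribution.}
Let $t$ be the number of calls used to apply $\varphi(A)$ to one vector, where
$\varphi(A)$ determines the Smith form over $\ZZ/p^e\ZZ$, $e\ge2$. We place no
limit on the field, the size of $\varphi(A)$, or the work done between calls.
Over $\F[z]/(z^2)$ one has $t=1$. Over $\ZZ/p^e\ZZ$ we prove the following.
\begin{itemize}
\item With adaptive calls to $A$ and no stored information about $A$, we have
$t=\Omega(\sqrt n/\log p)$ (Theorem~\ref{thm:adaptive}).
\item With oblivious calls to $A$ and $A^T$, no stored information, and
$\varphi$ defined everywhere, we have $t\ge n/4-1$
(Theorem~\ref{thm:oblivious}). Up to a constant, one evaluation costs as much as
reading the whole matrix.
\item Let $e=2$, and let the nullity of $A\bmod p$ be at most $k\le n/2$.
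Suppose that $m$ vectors, chosen with full knowledge of $A\bmod p$, are stored
with their images, and that $\varphi$ is oblivious and defined on all matrices
with those images. Then $t=\Omega(n)$ or $m=\Omega(k)$
(Theorem~\ref{thm:memory}). Each of $t=n$ and $m=k$ suffices alone.
\end{itemize}
The key idea is that linearity in $w$, together with a small value of $t$,
forces $\varphi$ to be close to additive in $A$. An additive map from
$\ZZ/p^2\ZZ$ to a field vanishes on $p$, so it misses the digit on which the
Smith form depends. These are bounds on reductions to a black-box over a field.
They do not apply to algorithms of other kinds, or to those that read the
entries of a sparse matrix.

We then find the exact rank of the first carry matrix for every set of digits
containing $0$ (Theorem~\ref{thm:carry}). For the usual digits and odd $p$ this
proves the conjectured inequality, and shows that the conjectured equality holds
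exactly for the regular primes (Corollary~\ref{cor:regular}).

\textbf{Notation.}
We write $\ZZ_q$ for $\ZZ/q\ZZ$, and a bar for reduction modulo $p$. The ring of
entries is $\L$, and $\F$ is a field. Logarithms are to base $2$, and all implied
constants are absolute. For a subset $H$ of an abelian group and an integer
$\lambda$, we put $\lambda\cdot H=\{\lambda h:h\in H\}$.

\textbf{Roadmap.}
Section~\ref{sec:model} defines linearizations. Sections~\ref{sec:adaptive}
and~\ref{sec:oblivious} treat the adaptive and oblivious cases.
Section~\ref{sec:carry}, on carries, can be read independently.
Section~\ref{sec:conclusion} lists what is left open.

\section{Linearizations}\label{sec:model}

Let $\L=\ZZ_{p^e}$ with $e\ge2$.

\begin{definition}
A \emph{linearization of cost $t$} on a set $D\subseteq\Lnn$ is a map
$\varphi:D\to\F^{N'\times N}$ together with a deterministic procedure for each
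$w\in\F^N$. The procedure makes at most $t$ calls to the black-box, and returns
$\varphi(A)w$ whenever $A\in D$. In an \emph{adaptive} linearization the calls
are products $Av$, where $v$ may depend on $w$ and on earlier answers. In an
\emph{oblivious} linearization they are products $Av$ or $A^Tv$, chosen as a
function of $w$ alone.
\end{definition}

Several linearizations can be combined into their direct sum, whose cost is at
most the sum of their costs. So it is enough to consider one.

\begin{definition}
A \emph{scheme} is a linearization together with a \emph{decoder}, which is an
arbitrary function of $A\bmod p^{e-1}$ and $\varphi(A)$. For oblivious schemes
we require $D=\Lnn$. A scheme \emph{succeeds} on $A$ if $A\in D$ and the decoder
returns the Smith form of $A$. A \emph{reduction} of cost $t$ is a random scheme
of cost $t$, chosen independently of $A$. It is \emph{correct} on $A$ if it
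succeeds with probability at least $2/3$.
\end{definition}

The decoder sees all of $\varphi(A)$, so our bounds hold in particular for
decoders that use only ranks. Cost $n$ is always enough, since the procedure can
read $A$ and let $\varphi(A)$ be a diagonal matrix whose rank encodes the Smith
form.

We make two simplifications. First, for $A$ over $\ZZ_{p^2}$ the matrix
$p^{e-2}A$ is well defined over $\ZZ_{p^e}$. One call to $A$ simulates a call to
it, its residue modulo $p^{e-1}$ is determined by $\bar A$, and its Smith form
determines that of $A$. Thus a reduction over $\ZZ_{p^e}$ that is correct on all
matrices gives one over $\ZZ_{p^2}$ of the same kind and cost. \emph{From now on
$\L=\ZZ_{p^2}$.}

Second, \emph{we may assume that $\F$ is a finite prime field.} If $\F$ is
finite, restrict scalars. Suppose that $\F$ is infinite. There are finitely many
strategies for making $t$ calls. For each strategy, the vectors $w$ for which
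its answers determine $\varphi(A)w$ on $D$ form a subspace. These subspaces cover
$\F^N$, so one of them equals $\F^N$. The answers of that strategy determine
$\varphi(A)$, and we may replace $\varphi(A)$ by the single column over $\ZZ_p$
that lists their digits.

\section{Adaptive linearizations}\label{sec:adaptive}

Here is the approach. Fix all rows of $A$ except the last, which we call $x$.
A call then reveals only one new ring element $x\cdot v$. We show that any fixed
combination of the rows of $\varphi(A)$ takes few values as $x$ varies in a
typical residue class modulo $p$. A few random evaluations then pin down
$\varphi(A)$ on that class. They use too few calls to find the nullspace of
$\bar A$, and so they leave $\det A$ undetermined.

\subsection{Linear families of decision trees}

We use three standard facts about a finite nonempty subset $\Gamma$ of an
abelian group, with $J\ge2$ \citep[Chapters 2 and 6]{TaoVu}.
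\begin{itemize}
\item (Balog--Szemer\'edi--Gowers) If $g_1+g_2=g_3+g_4$ has at least
$|\Gamma|^3/J$ solutions in $\Gamma$, then some $\Gamma'\subseteq\Gamma$ has
$|\Gamma'|\ge J^{-\bigO(1)}|\Gamma|$ and
$|\Gamma'-\Gamma'|\le J^{\bigO(1)}|\Gamma'|$.
\item (Pl\"unnecke--Ruzsa) If $|\Gamma-\Gamma|\le J|\Gamma|$, then
$|\Gamma+\Gamma+\Gamma-\Gamma-\Gamma|\le J^5|\Gamma|$.
\item (Ruzsa) A finite set $U$ is covered by at most $|U+\Gamma|/|\Gamma|$
translates of $\Gamma-\Gamma$.
\end{itemize}
We apply them to the graph of a function, as \citet{Gowers} does. The use of
binary expansions to bound dilates follows \citet{Bukh}.

\begin{lemma}\label{lem:few}
Let $G=\L^n$, $D\subseteq G$, $\psi:D\to\F^N$ and $0<\sigma\le1/2$. Suppose that
for each $w\in\F^N$ the group $G$ can be partitioned into at most $P$ cosets of
subgroups, such that $\psi(x)\cdot w$ is constant on the part of $D$ in each
coset. Then there is a set $E$ with $|E|\le\sigma|G|$ such that $\psi$ takes at
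most $(P/\sigma)^{\bigO(\log p)}$ values on $(x+pG)\cap(D\setminus E)$, for every
$x\in G$.
\end{lemma}

\begin{proof}
Put $J=P/\sigma$. We show that any $S\subseteq D$ with $|S|>\sigma|G|$ has a
subset $S'$ of size at least $J^{-\bigO(1)}|G|$ on which $\psi$ takes at most
$J^{\bigO(\log p)}$ values per coset of $pG$. The lemma follows by removing such
subsets from $D$ until at most $\sigma|G|$ points remain, which takes at most
$J^{\bigO(1)}$ rounds.

Let $\Gamma=\{(x,\psi(x)):x\in S\}$ and $\zeta=\exp(2\pi i/|\F|)$. For each $w$,
one coset of the partition contains at least $|G|/J$ points of $S$. The indicator
function of a coset is an average of characters multiplied by scalars of modulus
one. Hence some character $\chi_w$ of $G$ satisfies
\[
 \Bigl|\sum_{x\in S}\chi_w(x)\zeta^{\psi(x)\cdot w}\Bigr|\ge |G|/J.
\]
The number of solutions of $g_1+g_2=g_3+g_4$ in $\Gamma$ is therefore
\[
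 \frac1{|G|\,|\F|^N}\sum_{\chi,w}
 \Bigl|\sum_{x\in S}\chi(x)\zeta^{\psi(x)\cdot w}\Bigr|^4
 \ge\frac{|G|^3}{J^4}\ge\frac{|\Gamma|^3}{J^4}.
\]
The first fact gives $S'\subseteq S$, with graph $\Gamma'$, such that
$|S'|\ge J^{-\bigO(1)}|G|$ and $H=\Gamma'-\Gamma'$ has size at most
$J^{\bigO(1)}|\Gamma'|$. By the other two, $H+H\subseteq T+H$ with
$|T|\le J^{\bigO(1)}$.

If $\lambda\cdot H\subseteq T'+H$, then
\[
 2\lambda\cdot H\subseteq2\cdot T'+T+H
 \quad\text{and}\quad
 (\lambda+1)\cdot H\subseteq T'+T+H.
\]
So $\lambda\cdot H$ is covered by at most $|T|^{2\log\lambda}$ translates of $H$.
Since $\Gamma'$ lies in a translate of $H$, we obtain
\begin{equation}\label{eq:dilate}
 |\Gamma'+\Gamma'+\lambda\cdot\Gamma'|\le J^{\bigO(\log p)}|G|
 \qquad\text{for }\lambda\in\{p,p^2\}.
\end{equation}

Suppose that $\F\ne\ZZ_p$. Then $p^2\cdot\Gamma'=\{0\}\times p^2\cdot\psi(S')$,
so $\Gamma'+p^2\cdot\Gamma'$ has $|S'|\,|\psi(S')|$ elements.
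By~\eqref{eq:dilate}, $|\psi(S')|\le J^{\bigO(\log p)}$.

Suppose that $\F=\ZZ_p$. Then $p\cdot\Gamma'=(p\cdot S')\times\{0\}$. Let
$b=|p\cdot S'|$. This is the number of cosets of $pG$ that meet $S'$, so
$b\ge|S'|/p^n$. Let $\Gamma_0$ be the part of $\Gamma'$ above one coset, and
suppose that $\psi$ takes $\nu$ values there. The set $\Gamma_0+p\cdot\Gamma'$
lies above the same coset and has at least $\nu b$ elements. Its translates by
elements of $\Gamma'$ above distinct cosets are disjoint. Thus
\[
 |\Gamma'+\Gamma_0+p\cdot\Gamma'|\ge\nu b^2\ge\nu|S'|^2/|G|,
\]
and~\eqref{eq:dilate} gives $\nu\le J^{\bigO(\log p)}$.
\end{proof}

The last paragraph is where the two kinds of local ring differ. Multiplication
by $p$ is repeated addition, while multiplication by $z$ is not.

\subsection{The lower bound}

Let $S_0=\diag(1,\ldots,1,0)$ and $S_1=\diag(1,\ldots,1,p)$.

\begin{theorem}\label{thm:adaptive}
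Let $n\ge5$. An adaptive reduction which is correct on all matrices with Smith
form $S_0$ or $S_1$ has cost $t=\Omega(\sqrt n/\log p)$.
\end{theorem}

\begin{proof}
Let $\Lambda$ be the bound of Lemma~\ref{lem:few} for $P=p^{2t}$ and
$\sigma=1/(100p^2)$. Put
\[
 s=\lceil\log(100\Lambda)\rceil=\bigO((t+1)\log^2p).
\]
It suffices to derive a contradiction from $st\le n-4$.

\emph{The inputs.} Let $A$ consist of $B\in\L^{(n-1)\times n}$ followed by the
row $x$. Let $z$ be the vector of signed maximal minors of $B$, so that $Bz=0$
and $\det A=x\cdot z$. Let $\mu$ be the uniform distribution on $\Lnn$
conditioned on $\rank\bar B=n-1$ and $p\mid x\cdot z$. This event has probability
at least $1/(2p)$. Let $\mu_0$ and $\mu_1$ be $\mu$ conditioned on $x\cdot z=0$
and on $x\cdot z\ne0$. The matrix $B$ has the same distribution under all three.
Under $\mu_i$ the Smith form is $S_i$, and given $B$, the row $x$ is uniform on a
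set of density at least $p^{-2}$. By averaging, fix a scheme whose success
probabilities under $\mu_0$ and $\mu_1$ have sum at least $4/3$.

\emph{Random evaluations miss the nullspace.} Choose $w_1,\ldots,w_s\in\F^N$
uniformly and independently, and run their procedures in turn. We may simulate
this run with at most $st$ calls whose vectors are linearly independent modulo
$p$. Indeed, extend the earlier vectors to a basis of $\L^n$. A new vector is a
combination of the earlier ones plus $0$, $v'$ or $pv'$, where $v'$ is a
combination of the other basis vectors and $\bar v'\ne0$. It is enough to ask for
$Av'$.

Let $Q\subseteq\ZZ_p^n$ be spanned by the reductions of the vectors asked. Call
the run \emph{bad} if $\bar z\in Q$, and \emph{good} otherwise. Under $\mu$ we
have $\bar z\ne0$ and $\bar A\bar z=0$, so the answers in a bad run are linearly
dependent modulo $p$. For a uniform matrix each answer is uniform given the
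earlier ones, and a dependence has probability at most
$\sum_{j<st}p^{j-n}\le p^{st-n}$. Hence
\[
 \prob_\mu(\text{bad})\le2p^{st+1-n}\le1/4.
\]

\emph{A coupling.} Fix $B$ and $w_1,\ldots,w_s$. Divide the rows $x$ with
$p\mid x\cdot z$ into cells, where two rows share a cell if they agree modulo $p$
and give the same run. The cell of $x$ is $\{x+p\xi:\xi\in Q^\perp\}$. On a good
cell, $x\cdot z$ is equidistributed in $p\L$. So each good cell has the same
probability under $\mu$, $\mu_0$ and $\mu_1$, and so does the union of the bad
cells. We can therefore couple rows $x_0,x_1$, with the conditional distributions
given by $\mu_0,\mu_1$, so that either they share a good cell or both lie in bad
cells. Let $A_0,A_1$ be the resulting matrices. Each $A_i$ has distribution
$\mu_i$ and is independent of $(w_1,\ldots,w_s)$.

Let $\calE$ be the event that $x_0,x_1$ share a good cell, that $A_0,A_1\in D$,
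and that $\varphi(A_0)\ne\varphi(A_1)$. The scheme succeeds on both matrices with
probability at least $1/3$. On a good cell $\bar A_0=\bar A_1$, so success on
both implies $\calE$. Thus
\begin{equation}\label{eq:event}
 \prob(\calE)\ge1/3-1/4=1/12.
\end{equation}

\emph{Random evaluations pin down $\varphi$.} Choose $y\in\F^{N'}$ uniformly and
independently of everything else. For fixed $B$ and $y$, put
$\psi(x)=\varphi(A)^Ty$ whenever $A\in D$. The procedure for $w$ divides the rows
$x$, according to the answers, into at most $p^{2t}$ cosets, and its answers
determine $\psi(x)\cdot w$. So Lemma~\ref{lem:few} gives a set $E$ that depends
only on $B$ and $y$.

On $\calE$ the two runs coincide, so $\psi(x_0)\cdot w_j=\psi(x_1)\cdot w_j$ for
all $j$. Given $\calE$, we also have $\psi(x_0)\ne\psi(x_1)$ with probability at
least $1/2$. In that case one of the following holds.
\begin{itemize}
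\item One of $x_0,x_1$ lies in $E$. This has probability at most $2p^2\sigma$.
\item On $(x_0+p\L^n)\setminus E$, the map $\psi$ takes a value which differs
from $\psi(x_0)$ but has the same product with every $w_j$. There are at most
$\Lambda$ candidates, and the $w_j$ are independent of $(B,x_0,y)$. So this has
probability at most $\Lambda2^{-s}$.
\end{itemize}
Hence $\prob(\calE)\le2(2/100+1/100)<1/12$, contrary to~\eqref{eq:event}.
\end{proof}

\section{Oblivious linearizations}\label{sec:oblivious}

For oblivious calls we can replace approximate additivity by exact additivity on
a large subgroup. This gives bounds of the optimal order.

\subsection{Additivity on a subgroup}

Write $\Delta_Xf(A)=f(A+X)-f(A)$. The next lemma is a version for finite abelian
groups of a statement about vector spaces by \citet[Theorem 3.5]{Lovett}. The
idea of halving the nonlinear part at each step is taken from there. We need
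groups of exponent $p^2$, and give a proof without coordinates.

\begin{lemma}\label{lem:affine}
Let $G$ be a finite abelian group, and let $f_w:G\to\F^{N'}$ depend linearly on
$w\in\F^N$. Suppose that each $f_w$ is invariant under translation by some
subgroup of index at most $I$. Then there is a subgroup $K$ of index at most
$I^2$ such that $\Delta_X\Delta_Yf_w=0$ on $G$ for all $X,Y\in K$ and all $w$.
\end{lemma}

\begin{proof}
For a subgroup $K$, define the subgroups
\[
 K_w=\{X\in K:\Delta_X\Delta_Yf_w=0\text{ on $G$ for all }Y\in K\},
\]
and let $h(K)=\EE_w\log[K:K_w]$ for uniform $w$. By hypothesis $h(G)\le\log I$.

Fix $a,w\in\F^N$ and $Y\in K_a$. The function $\Delta_Yf_w$ is invariant under
$K_w$. It is also invariant under each $X\in K_{w+a}$, because
\[
 \Delta_X\Delta_Yf_w=\Delta_X\Delta_Yf_{w+a}-\Delta_Y\Delta_Xf_a=0.
\]
Thus $(K_a)_w\supseteq K_a\cap(K_w+K_{w+a})$. It follows that the index
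$[K_a:(K_a)_w]$ is at most $[K:K_w+K_{w+a}]$, and also at most
$[K_a:K_a\cap K_w]=[K_w+K_a:K_w]$. For independent uniform $a$ and $w$, the pairs
$(w,w+a)$ and $(w,a)$ have the same distribution. Therefore
\[
 2\,\EE_ah(K_a)\le\EE\log[K:K_w+K_a]+\EE\log[K_w+K_a:K_w]=h(K).
\]
Put $\Phi(K)=\log[G:K]+2h(K)$. Since $\EE_a\log[K:K_a]=h(K)$, we get
$\EE_a\Phi(K_a)\le\Phi(K)$.

Among the subgroups that minimize $\Phi$, choose $K$ of least order. Then every
$K_a$ also minimizes $\Phi$, so $K_a=K$ for all $a$. This is the required
vanishing, and $\log[G:K]\le\Phi(G)\le2\log I$.
\end{proof}

Identify $\ZZ_p^{n\times n}$ with $\ZZ_p^n\otimes\ZZ_p^n$, with the pairing
$\langle X,y\otimes z\rangle=y^TXz$.

\begin{lemma}\label{lem:sketch}
Let $m\ge0$ and $V,W\in\L^{n\times m}$. Let $\varphi$ be an oblivious
linearization of cost $t$ on the nonempty set $D=\{A:AV=W\}$. There is a subspace
$\calM\subseteq\ZZ_p^{n\times n}$ of dimension at most $(4t+2m)n$, containing
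$\ZZ_p^n\otimes\operatorname{im}\bar V$, such that $\varphi(A+pX)=\varphi(A)$ for
all $A\in D$ and $X\in\calM^\perp$.
\end{lemma}

\begin{proof}
The set $D$ is a coset of $G=\{X:XV=0\}$, which has index at most $p^{2mn}$ in
$\Lnn$. The function $\varphi(A)w$ is invariant under the common kernel of the
$t$ calls, which has index at most $p^{2tn}$ in $G$. Lemma~\ref{lem:affine} gives
a subgroup $K\subseteq G$ of index at most $p^{(4t+2m)n}$ in $\Lnn$ such that
\[
 \varphi(A+jX)=\varphi(A)+j\,\Delta_X\varphi(A)
 \qquad(A\in D,\ X\in K,\ j\ge0).
\]
Taking $j=p^2$ gives $p^2\Delta_X\varphi(A)=0$. Over a field this implies
$p\,\Delta_X\varphi(A)=0$, so $\varphi(A+pX)=\varphi(A)$. Take
$\calM=\bar K^\perp$.
\end{proof}

\begin{theorem}\label{thm:oblivious}
An oblivious reduction which is correct on all matrices with Smith form $S_0$ or
$S_1$ has cost $t\ge n/4-1$.
\end{theorem}

\begin{proof}
Suppose that $t<n/4-1$. Fix a scheme, and take $\calM$ from
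Lemma~\ref{lem:sketch} with $m=0$. Then $\dim\calM^\perp>4n$. The vectors $z$
with $\dim\calM^\perp z\le2$ span a subspace of codimension at least $3$.
Otherwise we could evaluate $\calM^\perp$ on a basis containing at least $n-2$ of
them, and obtain $\dim\calM^\perp\le4n$. So for independent uniform nonzero
$y,z$, the probability that $y^TXz=0$ for all $X\in\calM^\perp$ is at most
$2p^{-3}\le1/4$.

Choose $i\in\{0,1\}$ uniformly, and then $A$ uniformly with Smith form $S_i$. The
matrix $\bar A$ is uniform of rank $n-1$ and independent of $i$. Its left and
right nullspaces are independent uniform lines, spanned by vectors $y$ and $z$.
With probability at least $3/4$, some $X\in\calM^\perp$ has $y^TXz\ne0$. Then
\[
 \det(A+jpX)=\det A+jp\,c\,y^TXz
\]
for a unit $c$. The lifts of $\bar A$ split into lines $\{A+jpX:0\le j<p\}$. Each
line has one matrix of form $S_0$ and $p-1$ of form $S_1$, and $\varphi$ is
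constant on it. Given such an $\bar A$, the matrix $\varphi(A)$ is thus
independent of $i$. Every scheme therefore succeeds with probability at most
$1/4+3/8<2/3$.
\end{proof}

\subsection{Memory of the nullspace method}

The nullspace method first works modulo $p$ and stores what it finds. We now
allow this.

\begin{definition}
An oblivious scheme of cost $t$ \emph{with $m$ stored vectors} consists of an
arbitrary map $\bar A\mapsto V\in\L^{n\times m}$, an oblivious linearization
$\varphi_{V,W}$ of cost $t$ on each nonempty set $\{A:AV=W\}$, and a decoder
which sees $\bar A$, $AV$ and $\varphi_{V,AV}(A)$. Reductions are defined as
before.
\end{definition}

If $\bar A$ has nullity at most $k$, then $m=k$ and $t=0$ suffice. Let $V$ lift a
basis of the right nullspace, and let the columns of $Y$ be a basis of the left
nullspace. The multiplicity of $p$ in the Smith form is the rank of $Y^T(AV/p)$
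over $\ZZ_p$. (The factor $Y^T$ is needed, as $A=\diag(1,0)$ and $V=(p,1)^T$
show.) To prove that many fewer vectors do not suffice, we show that $\calM$ sees
little of a random pair of nullspaces.

\begin{lemma}\label{lem:restrict}
Let $k\le n/2$ and $\gamma>0$, and let $\calM\subseteq\ZZ_p^a\otimes\ZZ_p^n$ have
dimension at most $\gamma an/4$. For a uniform $k$-dimensional subspace
$Z\subseteq\ZZ_p^n$,
\[
 \prob\bigl(\dim\calM\cap(\ZZ_p^a\otimes Z)>2\gamma ak\bigr)
 \le2^kp^{-\gamma kn/4}.
\]
\end{lemma}

\begin{proof}
Build $Z$ one random vector at a time. Each step raises the dimension of the
intersection by at most $a$. Given the current span $Z'$, call a vector
\emph{heavy} if it would raise the dimension by at least $\gamma a$. Heavy
vectors that are independent modulo $Z'$ give independent subspaces of the image
of $\calM$ in $\ZZ_p^a\otimes(\ZZ_p^n/Z')$, so there are at most $n/4$ of them.
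Thus $Z'$ and the heavy vectors span a space of dimension at most $3n/4$, and the
next vector is heavy with probability at most $p^{-n/4}$. The event in the lemma
requires more than $\gamma k$ heavy steps. Sum over the possible sets of steps.
\end{proof}

We also use a lower bound of \citet{SunWang}; see also \citet{LSWW}. If two
parties hold matrices in $\ZZ_p^{k\times k}$, then deciding with bounded error
whether their sum is singular takes $\Omega(k^2\log p)$ bits of communication.
They can evaluate a linear form in the sum with $\bigO(\log p)$ bits. So a
randomized algorithm that finds the rank of every $C\in\ZZ_p^{k\times k}$ with
probability $0.6$ must evaluate $\Omega(k^2)$ linear forms in $C$, even if it
chooses them adaptively.

\begin{theorem}\label{thm:memory}
There is a constant $c>0$ with the following property. Let $n\ge1/c$ and
$1\le k\le n/2$. Suppose that an oblivious reduction of cost $t$ with $m$ stored
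vectors is correct on every $A\in\ZZ_{p^2}^{n\times n}$ for which $\bar A$ has
nullity at most $k$. Then $t\ge cn$ or $m\ge ck$.
\end{theorem}

\begin{proof}
Suppose that $t<cn$ and $m<ck$, with $c$ small. Theorem~\ref{thm:oblivious}
excludes $m=0$. Hence $k>1/c$ and $cn>2$. We describe an algorithm for the rank
of an unknown $C\in\ZZ_p^{k\times k}$.

Draw a scheme. Lemma~\ref{lem:sketch} gives at most $p^{4mn}$ subspaces
$\calM_{V,W}$, each of dimension at most $5cn^2$. Draw $A_*$ uniformly with Smith
form $\diag(I_{n-k},0)$. The left and right nullspaces $Y,Z$ of $\bar A_*$ are
independent and uniform. Apply Lemma~\ref{lem:restrict} to $Z$ with $a=n$ and
$\gamma=20c$. Then apply it to the resulting intersection and $Y$, with $a=k$ and
$\gamma=160c$. This shows that
\begin{equation}\label{eq:small}
 \dim\calM_{V,W}\cap(Y\otimes Z)\le320ck^2\qquad\text{for all }V,W,
\end{equation}
except with probability at most
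$p^{4mn}2^{k+1}p^{-5ckn}\le2^{1-k}\le1/20$. The algorithm gives up
if~\eqref{eq:small} fails.

Fix bases of $Y$ and $Z$, and regard $C$ as a linear form on $Y\otimes Z$. Let
$X$ be a uniform extension of $C$ to $\ZZ_p^n\otimes\ZZ_p^n$, and put
$A=A_*+pX$. Eliminating with the unit block of $A_*$ shows that $A$ is equivalent
to $\diag(I_{n-k},pC)$. So its Smith form gives $\rank C$.

We can sample the input of the decoder without knowing all of $C$. The matrices
$\bar A$ and $V$ are known. The product $W=AV$ depends only on the restriction of
$X$ to $\calM_0=\ZZ_p^n\otimes\operatorname{im}\bar V$. This restriction is
uniform subject to its values on $\calM_0\cap(Y\otimes Z)$, which we read from
$C$. Next, $\varphi_{V,W}(A)$ depends only on the restriction of $X$ to
$\calM_{V,W}\supseteq\calM_0$. Given the first restriction, the second is uniform
subject to its values on
\[
 \calM_{V,W}\cap(\calM_0+Y\otimes Z)
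 =\calM_0+\bigl(\calM_{V,W}\cap(Y\otimes Z)\bigr).
\]
By~\eqref{eq:small}, we evaluate at most $320ck^2$ linear forms in $C$ in all.
We obtain $\rank C$ with probability at least $2/3-1/20>0.6$, which is impossible
for small enough $c$.
\end{proof}

\section{Ranks of $p$-adic carries}\label{sec:carry}

Let $p$ be odd. Let $U,V$ be $n\times n$ matrices with entries in
$\{0,\ldots,p-1\}$ that are invertible modulo $p$, and expand the integer matrix
$U\diag(I_r,0)V$ in base $p$ as $M_0+pM_1+\cdots$. \citet{EGNS} conjecture that
the rank of $M_1$ over $\ZZ_p$ is at most
\[
 \beta(p,r)=\sum_{i=0}^{(p-1)/2}\binom{r+2i}{2i+1}+\binom{r+p-2}{p-1}-2r,
\]
with equality for random $U,V$ and large $n$.

\subsection{Arbitrary digits}

One might hope for carries of lower rank with other digits, so we work more
generally. Let $p$ be any prime, and let $d:\ZZ_p\to\ZZ$ choose a representative
of each class, with $d(0)=0$. For $u,v\in\ZZ_p^r$ define $\kappa(u,v)\in\ZZ_p$ by
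\[
 \sum_{j=1}^rd(u_j)d(v_j)\equiv d(u\cdot v)+p\,\kappa(u,v)\pmod{p^2}.
\]
We regard $\kappa$ as a $p^r\times p^r$ matrix. Write the function
$\delta(x)=(d(x)-d(x)^p)/p\bmod p$ as a polynomial $\sum_{i=1}^{p-1}c_ix^i$ over
$\ZZ_p$.

\begin{theorem}\label{thm:carry}
Let $r\ge1$. Put $\epsilon=0$ if $\delta(1)=0$, and $\epsilon=1$ otherwise. Then
\[
 \rank\kappa=\binom{r+p-1}{p}-r+\epsilon r
 +\sum_{\substack{2\le i\le p-1\\c_i\ne0}}\binom{r+i-1}{i}.
\]
In particular, the least rank over all such sets of digits is
$\binom{r+p-1}{p}-r$.
\end{theorem}

\begin{proof}
The Teichm\"uller map $\tau(x)=d(x)^p\bmod p^2$ is multiplicative, and
$d=\tau+p\delta$ modulo $p^2$. As in the addition of Witt vectors,
\[
 \sum_j\tau(x_j)=\tau\Bigl(\sum_jx_j\Bigr)-p\,R(x_1,\ldots,x_r),
\]
where $R$ is the integer polynomial $((\sum_jx_j)^p-\sum_jx_j^p)/p$. Therefore
\[
 \kappa(u,v)=-R(u_1v_1,\ldots,u_rv_r)-\delta(u\cdot v)
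 +\sum_j\bigl(u_j\delta(v_j)+\delta(u_j)v_j\bigr).
\]
The monomials $u^\alpha$ with $0\le\alpha_j<p$ form a basis of the functions on
$\ZZ_p^r$. So $\rank\kappa$ is the rank of the matrix of coefficients of the
monomials $u^\alpha v^{\alpha'}$ in this expression.

The first term gives a nonzero diagonal entry $-(p-1)!/\prod_j\alpha_j!$ for each
of the $\binom{r+p-1}{p}-r$ basis monomials of degree $p$. The second gives the
diagonal entry $-c_i\,i!/\prod_j\alpha_j!$ for each monomial of degree $i$, where
$1\le i<p$. The third affects only the $r$ disjoint blocks indexed by
$u_j,u_j^2,\ldots,u_j^{p-1}$. Including the second term, block $j$ represents
\[
 u_j\delta(v_j)+\delta(u_j)v_j-\delta(u_jv_j)
 =\delta(1)u_jv_j-\sum_{i=2}^{p-1}c_i(u_j^i-u_j)(v_j^i-v_j).
\]
Its rank is $\epsilon$ plus the number of $i\ge2$ with $c_i\ne0$. Adding the
ranks gives the formula. The minimum is attained by $d\equiv\tau\pmod{p^2}$, for
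which $\delta=0$.
\end{proof}

\subsection{The usual digits}

Let $B_j$ be the Bernoulli numbers. An odd prime $p$ is \emph{regular} if it
divides none of the numerators of $B_2,B_4,\ldots,B_{p-3}$. It is known that
these numbers appear in the carry of a product of digits \citep{SF,KMNN}, and we
rederive the coefficients that we need. The case $r=1$ is also closely related to
the evaluation of Maillet's determinant by \citet{CO}.

\begin{corollary}\label{cor:regular}
Let $p$ be odd and $r\ge1$. Then
\[
 \rank M_1\le\beta(p,r)
 -\sum_{\substack{2\le j\le p-3,\ j\text{ even}\\p\mid B_j}}
 \binom{r+p-j-1}{p-j}.
\]
For fixed $p,r$ and uniform invertible $U,V$, equality holds with probability
tending to $1$ as $n\to\infty$. Thus $\beta(p,r)$ is always an upper bound, and
it is attained if and only if $p$ is regular.
\end{corollary}

\begin{proof}
Take $d(x)\in\{0,\ldots,p-1\}$. Then $M_1$ is obtained from $\kappa$ by selecting
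rows and columns, with repetition. For fixed $p$ and $r$, every row and column of
$\kappa$ is selected with probability tending to $1$. This is clear for uniform
$U,V$, and invertibility is an event of probability bounded away from zero. It
remains to compute $\rank\kappa$.

We have $\delta(1)=0$. For $x\ne0$ we have $d(x)+d(-x)=p$, so
$\delta(x)+\delta(-x)=x^{p-1}$ for all $x$. Hence $c_{p-1}=1/2$, and $c_i=0$ for
all other even $i$. Now let $i$ be odd with $3\le i\le p-2$, and put $j=p-i$. We
use two classical congruences \citep[Chapter 15]{IR}. For even $h>0$ not
divisible by $p-1$,
\[
 \sum_{x=1}^{p-1}x^h\equiv pB_h\pmod{p^2},\qquad
 \frac{B_{h+p-1}}{h+p-1}\equiv\frac{B_h}{h}\pmod p.
\]
Since $-c_i=\sum_{x\ne0}\delta(x)x^{p-1-i}$, they give
\[
 -c_i\equiv\frac1p\sum_{x=1}^{p-1}(x^j-x^{j+p-1})
 \equiv B_j-B_{j+p-1}\equiv\frac{B_j}{j}\pmod p.
\]
If none of these coefficients vanishes, Theorem~\ref{thm:carry} gives exactly
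$\beta(p,r)$. Each one that vanishes removes the term $\binom{r+i-1}{i}$.
\end{proof}

The least irregular prime is $37$, which divides $B_{32}$, and there the rank
falls short by $\binom{r+4}{5}$. For example, the table $\lfloor uv/37\rfloor$
with $0\le u,v<37$ has rank $17$ over $\ZZ_{37}$, while $\beta(37,1)=18$. There
are infinitely many irregular primes \citep[Chapter 15]{IR}, so the conjectured
equality fails infinitely often.

\section{Conclusion}\label{sec:conclusion}

A linearization that costs one call over $\F[z]/(z^2)$ costs
$\Omega(\sqrt n/\log p)$ adaptive calls, or $\Theta(n)$ oblivious calls, over
$\ZZ/p^2\ZZ$. In the oblivious model, stored vectors lower the order of this cost
only when their number is within a constant factor of that used by the nullspace
method. We have not closed the gap between $\sqrt n$ and $n$ in the adaptive
case. Our adaptive bound also does not cover calls to $A^T$ or stored vectors.
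Finally, the rank of the first carry is now known for every prime, and the
conjectured value is correct exactly when the odd prime $p$ is regular.

\end{document}
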